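# A short proof of the explicit solution to the two-regime optimal switching problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the two theorems of Ly Vath and Pham on optimal switching between two geometric Brownian regimes with constant costs of positive sum. The first theorem concerns a common power profit and two different diffusions. The second concerns a common diffusion and two profits whose difference decreases and then increases. Both follow from one elementary lemma on the steepest chord between two explicit curves, which yields the thresholds, the smooth fit and the obstacle inequalities at once. The first theorem is proved as stated. The second turns out to be false for a range of switching costs. We determine this range, solve the problem on it, and prove the original statement outside it.

**Key words:** optimal switching, variational inequalities, smooth fit, geometric Brownian motion.

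**MSC Classification (2020):** 60G40, 93E20.

## 1 Introduction

Optimal switching is a standard model for reversible decisions under uncertainty, such as opening or closing a plant in response to a fluctuating price. With two regimes and a one-dimensional price, one expects a few thresholds to describe the best policy. The main difficulty is that the thresholds are coupled, since the reward for leaving a regime includes the option of coming back.

Entry and exit problems for a geometric Brownian price were solved by verification in [3] and [5], and general diffusions were treated in this way in [8]. In these papers a switch does not change the dynamics. Ly Vath and Pham [9] gave explicit solutions in two situations: a common power profit with regime-dependent dynamics (their Theorem 4.1), and common dynamics with different profits (their Theorem 4.2). Their proof uses the dynamic programming principle, a comparison theorem for viscosity solutions, and the smooth-fit theorem of [11].

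The closest alternative proof is that of Bayraktar and Egami [1]. They establish dynamic programming by iterated optimal stopping and then use the theory of concave majorants [4]. Their explicit solution allows general diffusions, but requires the same dynamics in both regimes. Egami [6] allows different dynamics and, for connected continuation regions, describes the solution by two coupled tangency conditions.

Here we prove the results of [9] by maximizing one explicit function of two variables, the slope of a chord. Maximality gives all the hypotheses of the classical verification lemma except two sign conditions, which take a few lines in each situation. We need no dynamic programming, viscosity solutions or optimal stopping theory, and no separate existence proof for the smooth-fit equations. The only stochastic argument is the verification lemma, which we prove in full.

The ingredients have precedents. The verification lemma is of the type used in [3]. The coordinates in which we draw the chord are those of Dynkin and of Dayanik and Karatzas [4], except that we take one fundamental solution from each regime. Finding a stopping boundary by maximizing a ratio is the method of [2], and the value of a two-threshold policy is optimized directly in [12] and [13]. The difference of the two value functions is treated as a two-obstacle problem in [7], and such problems are related to shortest paths between two graphs in [10]. Our contribution is to obtain the global inequalities from the steepest chord, and to derive both theorems from this.

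The proof also reveals an error in [9]. For some values of the cost of leaving regime 2, the switching interval described in Theorem 4.2 there does not exist. We give the correct critical cost and a counterexample to the original one.

Section 2 sets out the problem. Section 3 contains the chord lemma and its consequences, and Section 4 the two theorems. The verification lemma is proved in the Appendix.

## 2 Formulation of the problem

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. A control $\alpha=(\tau_n,\kappa_n)_{n\ge1}$ consists of stopping times $\tau_n\uparrow\infty$, strictly increasing as long as they are finite, and $\mathcal F_{\tau_n}$-measurable regimes $\kappa_n\in\{1,2\}$. Given an initial regime $\kappa_0=i$, set $\tau_0=0$ and $I_t=\kappa_n$ on $[\tau_n,\tau_{n+1})$. The state follows
$$dX_t=b_{I_t}X_t\,dt+\sigma_{I_t}X_t\,dW_t,\qquad X_0=x>0.$$
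The value functions are $v_i(x)=\sup_\alpha J_i(x,\alpha)$, where
$$J_i(x,\alpha)=E\Big[\int_0^\infty e^{-rt}f_{I_t}(X_t)\,dt-\sum_{n\ge1}e^{-r\tau_n}g_{\kappa_{n-1}\kappa_n}\Big].$$
We assume throughout that
$$\sigma_i>0,\qquad r>\max(0,b_1,b_2),\qquad g_{ii}=0,\qquad g_{12}+g_{21}>0,\tag{2.1}$$
and that each $f_i$ is continuous on $[0,\infty)$, has at most linear growth, and vanishes at $0$. The standing assumptions of [9] imply these conditions. We write $j$ for the regime other than $i$, and $C$ for a generic constant. The switching regions are
$$\mathcal S_i=\{x>0:\ v_i(x)=v_j(x)-g_{ij}\}.$$

With $\theta=x\,\frac{d}{dx}$, the generator in regime $i$ is $\mathcal L_i=\frac12\sigma_i^2\theta(\theta-1)+b_i\theta$. Let $m_i^-<0$ and $m_i^+>1$ be the roots of $\frac12\sigma_i^2m(m-1)+b_im=r$. Then
$$r-\mathcal L_i=r\,(1-\theta/m_i^+)(1-\theta/m_i^-).\tag{2.2}$$
The reward for never leaving regime $i$ is given by the usual resolvent formula
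$$\hat V_i(x)=\frac1r\int_0^\infty f_i(xs)\,\pi_i(s)\,ds,\tag{2.3}$$
where $\pi_i$ is the probability density proportional to $s^{-1}\min(s^{-m_i^-},s^{-m_i^+})$. This density has finite mean. Taking $xs$ as the integration variable and differentiating, one finds that $\hat V_i\in C^2(0,\infty)$ and
$$(r-\mathcal L_i)\hat V_i=f_i,\qquad \hat V_i(0^+)=0,\qquad |\hat V_i|+|\theta\hat V_i|\le C(1+x).\tag{2.4}$$

## 3 Variational inequalities, the steepest chord and switching regions

We begin with the verification lemma. A function is called piecewise $C^2$ if it is $C^2$ off a finite set, at whose points its second derivative has finite one-sided limits.

**Lemma 3.1** *Let $w_1,w_2$ be $C^1$ and piecewise $C^2$ on $(0,\infty)$, with*
$$|w_i|+|\theta w_i|\le C(1+x),\qquad -g_{21}\le w_2-w_1\le g_{12}.$$
*Let $\Sigma_i$ be a closed subset of $(0,\infty)$ on which $w_i=w_j-g_{ij}$. Suppose that, apart from finitely many points, $\mu_i:=(r-\mathcal L_i)w_i-f_i$ is nonnegative on $\Sigma_i$ and zero outside $\Sigma_i$. Then $v_i=w_i$ for $i=1,2$, and it is optimal to leave regime $i$ as soon as $X\in\Sigma_i$.*

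**Remark 3.1** Suppose that $(r-\mathcal L_i)\hat V_j-f_i\ge rg_{ij}$ on $(0,\infty)$ for some $i$. The lemma, applied with $\Sigma_i=(0,\infty)$ and $\Sigma_j=\emptyset$, gives
$$v_i=\hat V_j-g_{ij},\qquad v_j=\hat V_j,\qquad \mathcal S_i=(0,\infty),\qquad \mathcal S_j=\emptyset.$$

From now on we write
$$p=m_1^+>1,\qquad q=-m_2^->0,\qquad D=\hat V_2-\hat V_1.$$
The next lemma is the main step.

**Lemma 3.2** *Suppose that $g_{12}>0$ and $\liminf_{x\to\infty}D(x)>-g_{21}$. There exist $A,B\ge0$ and $0\le x_2<x_1\le\infty$ such that*
$$d(x)=D(x)-Ax^p+Bx^{-q}$$
*has the following properties.*

*(a) $d\le g_{12}$ on $(x_2,\infty)$. If $A>0$, then $x_1<\infty$ and $d(x_1)=g_{12}$. If $A=0$, then $x_1=\infty$.*

*(b) $d\ge-g_{21}$ on $(0,x_1)$. If $B>0$, then $x_2>0$ and $d(x_2)=-g_{21}$. If $B=0$, then $x_2=0$.*

**Proof.** Set $L(x)=x^q(D(x)-g_{12})$ and $U(x)=x^q(D(x)+g_{21})$. Both vanish at $0$, and $L<U$ on $(0,\infty)$. When they are plotted against $x^{p+q}$, the chord from the upper curve at $y$ to the lower curve at $z$ has slope
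$$R(y,z)=\frac{L(z)-U(y)}{z^{p+q}-y^{p+q}},\qquad 0\le y<z<\infty.$$

*Case 1: $R$ takes a value $\varepsilon>0$.* We first show that $R$ attains its maximum. Since $D(0^+)=0$, for small $z$ and all $y<z$ we have $D(z)-g_{12}<\min(0,D(y)+g_{21})$. Hence
$$L(z)\le y^q(D(z)-g_{12})\le U(y),$$
and $R(y,z)\le0$. Next, (2.4) gives $|L'(x)|\le Cqx^{q-1}(1+x)$, so that for all $y<z$,
$$R(y,z)\le\frac{L(z)-L(y)}{z^{p+q}-y^{p+q}}\le\frac{C(1+z)(z^q-y^q)}{z^p(z^q-y^q)}=\frac{C(1+z)}{z^p}.$$
Thus, on $\{R\ge\varepsilon\}$, the variable $z$ stays in a compact subset of $(0,\infty)$. As $L<U$ there, this set cannot accumulate on the diagonal. It is therefore compact.

Let $A=\max R>0$, and let $(x_2,x_1)$ be a maximizer with $x_2$ as small as possible. Write the corresponding line as $\ell(x)=Ax^{p+q}-B$, so that $\ell(x_2)=U(x_2)$ and $\ell(x_1)=L(x_1)$. The inequalities $R(x_2,x)\le A$ and $R(x,x_1)\le A$ say precisely that
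$$L\le\ell\ \text{ on }(x_2,\infty),\qquad \ell\le U\ \text{ on }[0,x_1).\tag{3.1}$$
Evaluating at $0$ gives $B\ge0$, with equality if $x_2=0$. Conversely, if $B=0$ then $R(0,x_1)=A$, so $x_2=0$. Dividing by $x^q$ gives (a) and (b).

*Case 2: $R\le0$ everywhere.* Since $U(x)\to\infty$ as $x\to\infty$, the function $U$ has a smallest minimizer $x_2$ on $[0,\infty)$. Take $A=0$, $x_1=\infty$ and $B=-U(x_2)$. Then $B\ge0$, with equality exactly when $x_2=0$, and (3.1) holds with $\ell=-B$. We conclude as before. □

To any quadruple $(A,B,x_1,x_2)$ as in the lemma we associate the functions
$$w_1=\begin{cases}\hat V_1+Ax^p,&x<x_1,\\ \hat V_2+Bx^{-q}-g_{12},&x\ge x_1,\end{cases}\qquad
w_2=\begin{cases}\hat V_1+Ax^p-g_{21},&x\le x_2,\\ \hat V_2+Bx^{-q},&x>x_2,\end{cases}\tag{3.2}$$
and the sets $\Sigma_1=[x_1,\infty)$ and $\Sigma_2=(0,x_2]$, which may be empty.

A threshold $x_i$ lying in $(0,\infty)$ is a local extremum of $d$, so $d'(x_i)=0$. Hence $w_1$ and $w_2$ are $C^1$. The difference $w_2-w_1$ equals $-g_{21}$, $d$ and $g_{12}$ on the three successive intervals, so it lies in $[-g_{21},g_{12}]$. The growth condition follows from (2.4), and $\mu_i=0$ outside $\Sigma_i$. To apply Lemma 3.1, it only remains to check that
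$$\begin{aligned}\mu_1&=(r-\mathcal L_1)(d-g_{12})\ge0&&\text{on }(x_1,\infty),\\ \mu_2&=(r-\mathcal L_2)(-d-g_{21})\ge0&&\text{on }(0,x_2).\end{aligned}\tag{3.3}$$

To locate the switching regions exactly, we introduce
$$\mathcal M=(1-\theta/p)(1+\theta/q),\qquad G=\mathcal MD.$$

**Lemma 3.3** *Suppose that $g_{12}>0$, that $G(0^+)=0$, and that for some $\hat x\ge0$ the function $G$ is strictly decreasing on $(0,\hat x)$ and strictly increasing on $(\hat x,\infty)$. Let $u=D-A'x^p+B'x^{-q}$ with $A',B'$ real, and let $\xi$ belong to an open interval $\mathcal O\subset(0,\infty)$.*

*(i) If $u\le g_{12}$ on $\mathcal O$ with equality at $\xi$, then $G>g_{12}$ on $(\xi,\infty)$, and equality holds at no other point of $\mathcal O$.*

*(ii) If $u\ge-g_{21}$ on $\mathcal O$ with equality at $\xi$, then $G(\xi)\le-g_{21}$, and equality holds at no other point of $\mathcal O$.*

*(iii) If $B'=0$ and $\xi$ is a local minimum of $u$ with $u(\xi)\le0$, then $u<0$ on $(0,\xi)$.*

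**Proof.** We have $G=\mathcal Mu=u+(\frac1q-\frac1p)\theta u-\frac1{pq}\theta^2u$. Therefore $G\ge u$ at local maxima of $u$, and $G\le u$ at local minima.

(i) Since $G(\xi)\ge g_{12}>0$, we have $\xi>\hat x$ and $G>g_{12}$ beyond $\xi$. Strictly between two points of equality, $u$ would have a local minimum, where $G\le g_{12}$. This is impossible.

(ii) The first claim is immediate. Strictly between two points of equality $\xi,\xi'$, the function $u$ would have a local maximum, where $G\ge-g_{21}\ge\max(G(\xi),G(\xi'))$. The shape of $G$ excludes this.

(iii) Here $G(\xi)\le0$, so $G<0$ on $(0,\xi)$. Hence $u$ has no nonnegative local maximum in $(0,\xi)$. Since $u(0^+)=0\ge u(\xi)$, the claim follows. □

## 4 The explicit solutions

### 4.1 A common power profit with two diffusion operators

Let $f_1(x)=f_2(x)=x^\gamma$ with $0<\gamma<1$. Then
$$\hat V_i=K_ix^\gamma,\qquad K_i=\frac1{r-b_i\gamma+\frac12\sigma_i^2\gamma(1-\gamma)}>0.$$
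We label the regimes so that $K:=K_2-K_1\ge0$. The following is Theorem 4.1 of [9], together with the uniqueness of the root $y$.

**Theorem 4.1** *Assume (2.1) and $f_1=f_2=x^\gamma$ with $0<\gamma<1$.*

*1) If $K=0$, then $v_i=\hat V_i+\max(-g_{ij},0)$. The region $\mathcal S_i$ is empty if $g_{ij}>0$, and equals $(0,\infty)$ otherwise.*

*2) If $K>0$ and $g_{12}\le0$, then $v_1=\hat V_2-g_{12}$, $v_2=\hat V_2$, $\mathcal S_1=(0,\infty)$ and $\mathcal S_2=\emptyset$.*

*3) If $K>0$ and $g_{12}>0$, then $v_1,v_2$ are given by (3.2), and $\mathcal S_1=[x_1,\infty)$ with $0<x_1<\infty$. The constants are as follows.*

- *If $g_{21}\ge0$, then $\mathcal S_2=\emptyset$, $B=x_2=0$, and*
$$x_1=\Big(\frac{p}{p-\gamma}\,\frac{g_{12}}K\Big)^{1/\gamma},\qquad A=\frac{K\gamma}{p}\,x_1^{\gamma-p}.\tag{4.1}$$

- *If $g_{21}<0$, then $\mathcal S_2=(0,x_2]$ with $0<x_2<x_1$, and*
$$x_2=\Big(\frac{-q\,(g_{21}+g_{12}y^p)}{K(\gamma+q)(1-y^{p-\gamma})}\Big)^{1/\gamma},\qquad x_1=\frac{x_2}y,\tag{4.2}$$
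$$B=\frac{pg_{12}x_1^{q}-K(p-\gamma)x_1^{\gamma+q}}{p+q},\qquad A=Bx_1^{-p-q}+Kx_1^{\gamma-p}-g_{12}x_1^{-p},\tag{4.3}$$
*where $y$ is the unique root in $\big(0,(-g_{21}/g_{12})^{1/p}\big)$ of*
$$p(\gamma+q)(1-y^{p-\gamma})(g_{21}+g_{12}y^{-q})=q(p-\gamma)(1-y^{-q-\gamma})(g_{21}+g_{12}y^p).\tag{4.4}$$

*In every case it is optimal to leave regime $i$ as soon as $X\in\mathcal S_i$.*

**Economic interpretation.** When $K>0$, regime 2 is the better one, and its advantage grows with the price. A costly move to it is made only at high prices. The reverse move is made only if it is subsidized, and then only at low prices.

**Proof of Theorem 4.1.** If $K_j\ge K_i$ and $g_{ij}\le0$, then
$$(r-\mathcal L_i)\hat V_j-f_i=(K_j/K_i-1)x^\gamma\ge rg_{ij},$$
and Remark 3.1 applies. If $K=0$ and both costs are positive, Lemma 3.1 applies with $w_i=\hat V_i$ and $\Sigma_i=\emptyset$. This proves 1) and 2).

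In case 3), we have $D=Kx^\gamma$, and $G$ is a positive multiple of $x^\gamma$. So Lemmas 3.2 and 3.3 apply. Take any quadruple as in Lemma 3.2.

*Step 1: the contact points.* Since $D$ is unbounded above, (a) forces $A>0$, so $x_1<\infty$. If $g_{21}<0$, then (b) and $D(0^+)=0$ force $B>0$. If $g_{21}\ge0$, then $G>-g_{21}$, so Lemma 3.3(ii) gives $d>-g_{21}$ on $(0,x_1)$, and hence $B=0$. In both cases Lemma 3.3 yields
$$-g_{21}<d<g_{12}\quad\text{on }(x_2,x_1).\tag{4.5}$$

*Step 2: the sign conditions.* By (2.2), the expressions in (3.3) are
$$\mu_1=r\big(k_1+\theta k_1/|m_1^-|\big),\qquad \mu_2=r\big(k_2-\theta k_2/m_2^+\big),$$
where
$$\begin{aligned}k_1&=(1-\theta/p)(d-g_{12})=K(1-\gamma/p)x^\gamma+B(1+q/p)x^{-q}-g_{12},\\
k_2&=(1+\theta/q)(-d-g_{21})=-K(1+\gamma/q)x^\gamma+A(1+p/q)x^p-g_{21}.\end{aligned}$$
Both $k_1$ and $k_2$ are convex functions of the variable $x^\gamma$. At the local maximum $x_1$ of $d$, we have $k_1=0$ and $\theta k_1=-\theta^2d/p\ge0$. By convexity, $k_1\ge0$ and $\theta k_1\ge0$ on $(x_1,\infty)$. If $x_2>0$, then at this local minimum $k_2=0$ and $\theta k_2=-\theta^2d/q\le0$. So $k_2\ge0$ and $\theta k_2\le0$ on $(0,x_2)$.

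This proves (3.3). Lemma 3.1 gives $v_i=w_i$ and the optimal strategy, and (4.5) gives $\mathcal S_i=\Sigma_i$.

*Step 3: the constants.* For $x>0$ and real $c$, the conditions $d(x)=c$ and $d'(x)=0$ are equivalent to
$$(p+q)Ax^p=(\gamma+q)Kx^\gamma-qc,\qquad (p+q)Bx^{-q}=pc-(p-\gamma)Kx^\gamma.\tag{4.6}$$
They hold for $(x,c)=(x_1,g_{12})$. This gives (4.3), and also (4.1) when $B=0$. If $g_{21}<0$, they hold for $(x_2,-g_{21})$ as well. Put $y=x_2/x_1\in(0,1)$ and eliminate $A$ and $B$:
$$\begin{aligned}(\gamma+q)(1-y^{p-\gamma})Kx_2^\gamma&=-q(g_{21}+g_{12}y^p),\\ (p-\gamma)(1-y^{-q-\gamma})Kx_2^\gamma&=-p(g_{21}+g_{12}y^{-q}).\end{aligned}$$
The first equation gives (4.2) and $y^p<-g_{21}/g_{12}$. The two together give (4.4).

For uniqueness, take any root $y$ in the stated interval. Reversing the computation, (4.2) and (4.3) define $0<x_2<x_1$ and $A,B$ satisfying (4.6) at both points. Then
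$$\theta d=-qBx^{-q}+\gamma Kx^\gamma-pAx^p$$
has two positive zeros. By Descartes' rule, a sum of real powers has no more positive zeros, counted with multiplicity, than its ordered coefficients have sign changes. Hence $A,B>0$, and $d'$ has signs $-,+,-$ on the three intervals cut out by $x_2$ and $x_1$. So (a) and (b) hold, and Steps 1 and 2 show that $y=\sup\mathcal S_2/\inf\mathcal S_1$. □

### 4.2 A common diffusion operator with two profit functions

Now let $\mathcal L_1=\mathcal L_2=\mathcal L$, and set $F=f_2-f_1$. We make the assumption of [9]:

**(HF)** For some $\hat x\ge0$, the function $F$ is strictly decreasing on $(0,\hat x)$ and strictly increasing on $[\hat x,\infty)$. Moreover $F(\infty)\in(0,\infty]$ and $g_{12}>0$.

By (2.2) we have $r-\mathcal L=r\mathcal M$. Hence $G=F/r$, Lemma 3.3 applies, and the expressions in (3.3) become
$$\mu_1=r(G-g_{12}),\qquad \mu_2=-r(G+g_{21}).\tag{4.7}$$
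Since $F(\hat x)\le F\le F(\infty)$, formula (2.3) and Fatou's lemma give
$$D\le D(\infty)=F(\infty)/r.\tag{4.8}$$

We next define the critical cost of leaving regime 2. Let
$$A_0=\sup_{x>0}\frac{D(x)-g_{12}}{x^p},\qquad d_0=D-A_0x^p.$$
The ratio tends to $-\infty$ at $0$ and to $0$ at infinity. If $rg_{12}\ge F(\infty)$, then $A_0=0$ by (4.8), and we set $x_0=\infty$. Otherwise $A_0>0$, and the supremum is attained at a point $x_0$, which is unique by Lemma 3.3(i). Define
$$g^*=-\inf_{0<x<x_0}d_0(x).\tag{4.9}$$
This number does not depend on $g_{21}$.

**Lemma 4.1** *Under (HF), $g^*=0$ if $\hat x=0$, and $0\le rg^*<-F(\hat x)$ if $\hat x>0$. If $g^*>0$, the infimum in (4.9) is attained.*

**Proof.** We have $d_0(0^+)=0$ and $d_0(x_0^-)>0$. So $g^*\ge0$, and there is nothing to prove if $g^*=0$. If $g^*>0$, the infimum is attained at some $\xi\in(0,x_0)$, and it suffices to show that $rg^*<-F(\hat x)$.

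Suppose not. Then $u=d_0+g^*$ satisfies $\mathcal Mu\ge0$ and $u(\xi)=u'(\xi)=0$. Put $k=(1-\theta/p)u$. From $(x^qk)'=qx^{q-1}\mathcal Mu$ we get $k\ge0$ on $(\xi,\infty)$. From $(x^{-p}u)'=-px^{-p-1}k$ we then get $u\le0$ there. This contradicts $d_0(x_0^-)>0$. □

The next statement combines Proposition 4.1 and Theorem 4.2 of [9], with $rg^*$ in place of $-F(\hat x)$. Since $v_i=v_j-g_{ij}$ on $\mathcal S_i$, it suffices to give $v_i$ outside $\mathcal S_i$.

**Theorem 4.2** *Under the assumptions of Section 2, suppose that $\mathcal L_1=\mathcal L_2$ and that (HF) holds.*

*1) In regime 1:*

- *(i) If $rg_{12}\ge F(\infty)$, then $\mathcal S_1=\emptyset$ and $v_1=\hat V_1$. We set $A=0$ and $x_1=\infty$.*
- *(ii) If $rg_{12}<F(\infty)$, then $\mathcal S_1=[x_1,\infty)$ with $0<x_1<\infty$, and $v_1=\hat V_1+Ax^p$ on $(0,x_1)$.*

*2) In regime 2:*

- *(i) If $g_{21}\ge g^*$, then $v_2=\hat V_2$, so never switching is optimal. We set $B=0$. The region $\mathcal S_2$ is empty, except when $g_{21}=g^*>0$, in which case it is a single point.*
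- *(ii) If $0<g_{21}<g^*$, then $\mathcal S_2=[x_3,x_2]$ with $0<x_3<x_2<x_1$. Moreover $v_2=\hat V_2+\tilde Ax^p$ on $(0,x_3)$, and $v_2=\hat V_2+Bx^{-q}$ on $(x_2,\infty)$.*
- *(iii) If $g_{21}\le0$ and $-F(\infty)<rg_{21}<rg^*$, then $\mathcal S_2=(0,x_2]$ with $0<x_2<x_1$, and $v_2=\hat V_2+Bx^{-q}$ on $(x_2,\infty)$.*
- *(iv) If $rg_{21}\le-F(\infty)$, then $\mathcal S_2=(0,\infty)$ and $v_2=\hat V_1-g_{21}$.*

*3) Both value functions are $C^1$. With $d=D-Ax^p+Bx^{-q}$ and $\tilde d=D+(\tilde A-A)x^p$, each finite threshold occurring above satisfies its continuity and smooth-fit equations:*
$$(d,d')(x_1)=(g_{12},0),\qquad (d,d')(x_2)=(-g_{21},0),\qquad (\tilde d,\tilde d')(x_3)=(-g_{21},0).$$
*It is optimal to leave regime $i$ as soon as $X\in\mathcal S_i$.*

The proof identifies the relevant solution of these equations by explicit maximizations.

**Proof.** In case 2)(iv), we have $(r-\mathcal L)\hat V_1-f_2=-F\ge rg_{21}$. Also $rg_{12}>F(\infty)$ by (2.1). So Remark 3.1 gives all the assertions.

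Assume from now on that $rg_{21}>-F(\infty)$. By (4.8), Lemma 3.2 applies. By the definition of $A_0$ and $x_0$, the only quadruple with $B=x_2=0$ satisfying (a) is $(A_0,0,x_0,0)$. It satisfies (b) exactly when $g_{21}\ge g^*$, and in that case we choose it. If $g_{21}<g^*$, we take the quadruple constructed in Lemma 3.2, which must then have $B>0$. Define $w_1,w_2$ by (3.2).

*Regime 1.* If $x_1<\infty$, Lemma 3.3(i) gives $G>g_{12}$ on $(x_1,\infty)$. Hence $rg_{12}<F(\infty)$, and $\mu_1\ge0$ by (4.7). If $x_1=\infty$, then $A=0$, and letting $x\to\infty$ in (a) gives $F(\infty)\le rg_{12}$. In particular $G\le g_{12}$. In both cases Lemma 3.3(i) shows that $d<g_{12}$ on $(x_2,x_1)$.

*Regime 2, case (i).* Here $\Sigma_2=\emptyset$, so Lemma 3.1 gives $v_i=w_i$. Thus
$$\mathcal S_2=\{x\in(0,x_0):\ d_0(x)=-g_{21}\}.$$
This set is empty if $g_{21}>g^*$. It is also empty if $g_{21}=g^*=0$, by Lemma 3.3(iii). It is a single point if $g_{21}=g^*>0$, by Lemmas 4.1 and 3.3(ii).

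In the two remaining cases $x_2>0$, and Lemma 3.3(ii) gives $G(x_2)\le-g_{21}$ and $d>-g_{21}$ on $(x_2,x_1)$.

*Regime 2, case (iii).* We also have $G(0^+)=0\le-g_{21}$, so (HF) gives $G\le-g_{21}$ on $(0,x_2]$. Thus $\mu_2\ge0$ by (4.7). Lemma 3.1 gives $v_i=w_i$, and $\mathcal S_2=(0,x_2]$.

*Regime 2, case (ii).* Here we modify $w_2$ near $0$. Consider
$$h(x)=A-\frac{D(x)+g_{21}}{x^p}=Bx^{-p-q}-\frac{d(x)+g_{21}}{x^p}.$$
The first expression gives $h(0^+)=-\infty$, and the second gives $h'(x_2)<0$. So $h$ attains its maximum $\tilde A$ over $(0,x_2]$ at an interior point $x_3$. As $\tilde d+g_{21}=x^p(\tilde A-h)$, we have $\tilde d\ge-g_{21}$ on $(0,x_2)$, with equality at $x_3$. Hence $\tilde d'(x_3)=0$, and parts (ii) and (iii) of Lemma 3.3 give
$$G(x_3)\le-g_{21},\qquad -g_{21}<\tilde d<0\quad\text{on }(0,x_3).$$

Replace $w_2$ by $\hat V_2+\tilde Ax^p$ on $(0,x_3)$, and take $\Sigma_2=[x_3,x_2]$. The new function is $C^1$. On $(0,x_3)$ it satisfies $\mu_2=0$ and $w_2-w_1=\tilde d\in(-g_{21},g_{12})$. The inequality $G\le-g_{21}$ holds at both ends of $\Sigma_2$, hence throughout $\Sigma_2$ by (HF), so $\mu_2\ge0$ there. Lemma 3.1 gives $v_i=w_i$, and $\mathcal S_2=[x_3,x_2]$.

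In all three cases $v_2-v_1<g_{12}$ exactly on $(0,x_1)$, which proves 1). The regularity and the equations in 3) hold by construction. The last assertion is Lemma 3.1 with $\Sigma_i=\mathcal S_i$. □

**Remark 4.1** Cases 1)(ii) and 2)(iv) are incompatible. The other combinations are the seven cases of [9, Theorem 4.2], where $g_{12}$ in the formula for $v_2$ in case 7) is a misprint for $g_{21}$. By Lemma 4.1, Theorem 4.2 gives exactly the conclusions of [9], except when
$$rg^*\le rg_{21}<-F(\hat x).\tag{4.10}$$
This range is empty if $\hat x=0$ and nonempty if $\hat x>0$. On it, [9] describes $\mathcal S_2$ as an interval of positive length, whereas $\mathcal S_2$ has at most one point. For $g_{21}>0$, the gap lies in Lemma 4.1 2) of [9], whose proof does not exclude an empty switching region.

**Example 4.1** Take $b_i=9$, $\sigma_i^2=18$, $r=16$, $g_{12}=2$, $f_1=30x^{1/3}$ and $f_2=12x^{2/3}$. These data satisfy the assumptions of [9]. With $z=x^{1/3}$ we find
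$$x^p=z^4,\qquad D=z^2-2z,\qquad A_0=\tfrac3{128},\qquad x_0=64.$$
Therefore
$$g^*=\max_{0<z<4}\Big(2z-z^2+\tfrac3{128}z^4\Big)=1.026\ldots,\qquad -\frac{F(\hat x)}r=\frac{75}{64}=1.171\ldots,$$
the maximum being attained at $z=\sqrt{28/3}-2$. For $g_{21}=1.1$, case 2) of [9, Theorem 4.2] predicts a switching interval in regime 2, but $\mathcal S_2=\emptyset$.

In this example $g^*$ also exceeds $\sup(\hat V_1-\hat V_2)=1$, because the option to return to regime 2 has value. So the condition $g_{21}\ge\sup(\hat V_1-\hat V_2)$ does not imply $\mathcal S_2=\emptyset$ (compare Proposition 2.3(ii) in the arXiv version of [1]).

## Appendix: proof of the verification lemma

Fix $x$, $i$ and a control $\alpha$. Choose $\rho$ with $\max(0,b_1,b_2)<\rho<r$, and then $\lambda>1$ such that $b_k-\rho+\frac12(\lambda-1)\sigma_k^2\le0$ for $k=1,2$. The process $(e^{-\rho t}X_t)^\lambda$ is a nonnegative supermartingale, so $P(\sup_te^{-\rho t}X_t>a)\le(x/a)^\lambda$ for $a>0$. Hence
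$$Z=\sup_{t\ge0}e^{-\rho t}(1+X_t)$$
is integrable. It follows that $e^{-rt}w_{I_t}(X_t)\to0$ almost surely, and that the discounted running profit is absolutely integrable. Moreover
$$N_t=\int_0^te^{-rs}\sigma_{I_s}\,\theta w_{I_s}(X_s)\,dW_s$$
satisfies $\langle N\rangle_\infty^{1/2}\le CZ$. By the Burkholder–Davis–Gundy inequality, $N$ is a uniformly integrable martingale.

Itô's formula holds for functions that are $C^1$ and piecewise $C^2$, and $X$ spends zero Lebesgue time in any finite set. Applying the formula between switching times gives
$$\int_0^Te^{-rt}f_{I_t}(X_t)\,dt-\sum_{n\ge1:\,\tau_n\le T}e^{-r\tau_n}g_{\kappa_{n-1}\kappa_n}=w_i(x)+N_T-e^{-rT}w_{I_T}(X_T)-\Lambda_T,$$
where
$$\Lambda_T=\int_0^Te^{-rt}\mu_{I_t}(X_t)\,dt+\sum_{n\ge1:\,\tau_n\le T}e^{-r\tau_n}\big(w_{\kappa_{n-1}}-w_{\kappa_n}+g_{\kappa_{n-1}\kappa_n}\big)(X_{\tau_n}).$$
By hypothesis, $\Lambda$ is nonnegative and nondecreasing. Let $T\to\infty$ and then take expectations. We find that $J_i(x,\alpha)$ is well defined in $[-\infty,\infty)$ and that
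$$J_i(x,\alpha)=w_i(x)-E[\Lambda_\infty]\le w_i(x).$$

Now consider the rule that leaves regime $k$ as soon as $X\in\Sigma_k$. The closed sets $\Sigma_1$ and $\Sigma_2$ are disjoint, because $g_{12}+g_{21}>0$. So the switching times increase strictly as long as they are finite. They cannot accumulate at a finite time: $\log X$ has bounded drift and volatility, so $X$ would have a limit in $(0,\infty)$ at that time, and this limit would lie in both sets. The rule is therefore a control. It has $\Lambda\equiv0$, so it is optimal and $v_i=w_i$. □

## References

[1] Bayraktar E. and M. Egami (2010): "On the one-dimensional optimal switching problem", *Mathematics of Operations Research*, 35, 140–159; arXiv:0707.0100.

[2] Beibel M. and H.R. Lerche (1997): "A new look at optimal stopping problems related to mathematical finance", *Statistica Sinica*, 7, 93–108.

[3] Brekke K. and B. Øksendal (1994): "Optimal switching in an economic activity under uncertainty", *SIAM J. Control Optim.*, 32, 1021–1036.

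[4] Dayanik S. and I. Karatzas (2003): "On the optimal stopping problem for one-dimensional diffusions", *Stochastic Processes and their Applications*, 107, 173–212.

[5] Duckworth K. and M. Zervos (2001): "A model for investment decisions with switching costs", *Annals of Applied Probability*, 11, 239–260.

[6] Egami M. (2007): "A direct method for solving optimal switching problems of one-dimensional diffusions", arXiv:0704.0991.

[7] Hamadène S. and M. Jeanblanc (2007): "On the starting and stopping problem: application in reversible investments", *Mathematics of Operations Research*, 32, 182–192.

[8] Johnson T.C. and M. Zervos (2010): "The explicit solution to a sequential switching problem with non-smooth data", *Stochastics*, 82, 69–109.

[9] Ly Vath V. and H. Pham (2007): "Explicit solution to an optimal switching problem in the two-regime case", *SIAM J. Control Optim.*, 46, 395–426. Our numbering and comments refer to the version of June 2006.

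[10] Peskir G. (2012): "A duality principle for the Legendre transform", *Journal of Convex Analysis*, 19, 609–630.

[11] Pham H. (2007): "On the smooth-fit property for one-dimensional optimal switching problem", *Séminaire de Probabilités XL*; arXiv:math/0410285.

[12] Shirakawa H. (1997): "Evaluation of investment opportunity under entry and exit decisions", *RIMS Kôkyûroku*, 987.

[13] Sødal S. (2006): "Entry and exit decisions based on a discount factor approach", *Journal of Economic Dynamics and Control*, 30, 1963–1986.
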